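# The Price of Not Knowing the Competitor's Loss in Online Contextual Learning with Limited Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online contextual learning with i.i.d. contexts and i.i.d. smooth, bounded, convex losses on the unit ball of $\mathbb R^d$. In each round the learner either predicts and receives no feedback, or abstains, sees the loss and pays nothing. It must keep its expected regret non-positive while abstaining rarely. We compare it with a learner that is told the optimal risk of each of the $K$ contexts. For fixed dimension and smoothness, optimal risks at most $1/4$, and a horizon $T$ of at least a constant times $K^2$, the best worst-case ratio between their expected abstentions is $K^{d/(d+1)}$, up to a factor $O(\log^3T)$. The lower bound holds for squared losses and persists when every context is observed arbitrarily often. The upper bound is attained without knowing the context probabilities. The exponent comes from Helly's theorem.

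**Keywords:** Online learning, Limited feedback, Lower bounds

## 1. Introduction

A small device that receives prediction requests can answer them with a local model or forward them to an accurate model in the cloud. Forwarding is expensive, but it may be the device's only source of labels. Chowdhury et al. model this as online convex optimization with contexts, where forwarding a request is an *abstention*. They ask for few abstentions subject to non-positive regret against the best local model for each context.

Contexts can be hedged against one another. Abstaining on a context where even the best local model does badly earns negative regret, which pays for learning elsewhere. The right balance depends on the competitor's losses, which are unknown. Chowdhury et al. estimate them over doubling epochs and compare the result, epoch by epoch, with a benchmark schedule that knows them. They report a relative excess that decays with the number of observations per context. This suggests that ignorance of the competitor's losses is nearly free. We show that it is not free when all rounds are counted, and we determine its price up to logarithmic factors.

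An informed learner can start predicting early, because it knows that later abstentions will repay its errors. An uninformed learner must first rule out that the competitor is perfect. In dimension $d$, this can require $d+1$ losses from a single context. If the competitor's loss is spread over $K$ contexts, such a coincidence takes about $K^{d/(d+1)}$ observations of them. The learner has to keep abstaining on *all* contexts while it waits.

The model is related to label-efficient prediction (Cesa-Bianchi et al., 2005) and online selective classification (Gangrade et al., 2021). Closest are the best-action queries of Russo et al. (2024). For a fixed finite action set, no contexts, and $k$ queries that are also the only feedback, they obtain minimax regret $\Theta(\min\{T/\sqrt k,T^2/k^2\})$. They do not consider hedging or a comparison with an informed learner. Spending only gains that have already been secured is an idea from conservative bandits (Wu et al., 2016). In metalearning, Aliakbarpour et al. (2024) use Helly-type certificates to bound the probability that a very small classification sample is non-realizable. We adapt their subsampling argument to real-valued losses. Our lower bound uses moment matching of the kind familiar from distribution testing (Raskhodnikova et al., 2009).

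Our results are for the stochastic setting, with constants depending on the dimension and smoothness. For all large $K$ and $T\ge CK^2$, we construct least-squares instances on which the benchmark abstains $O(\sqrt T)$ times. Every learner that guarantees non-positive regret abstains $\Omega(K^{d/(d+1)}\sqrt T)$ times on one of them. We then give an algorithm that has non-positive expected regret on every instance. Whenever the optimal risks are at most $1/4$, it abstains at most $O(K^{d/(d+1)}\log^3T)$ times as often as the best informed learner. It does not use the context probabilities, a case that Chowdhury et al. left open.

## 2. Preliminaries

Let $W$ be the Euclidean unit ball of $\mathbb R^d$, and let $H\ge1$ and $K,T\ge2$. A *loss* is a convex $H$-smooth function $f:\mathbb R^d\to[0,\infty)$ that is at most $1$ on $W$ and vanishes somewhere in $W$. It satisfies $\|\nabla f\|^2\le2Hf$, so it is $\sqrt{2H}$-Lipschitz on $W$.

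An *instance* consists of positive context probabilities $\pi=(\pi_1,\dots,\pi_K)$ and a distribution $\mathcal D_c$ over losses for each context $c$. In round $t\le T$, a context $c_t\sim\pi$ and a loss $f_t\sim\mathcal D_{c_t}$ are drawn independently of the past. The learner sees $c_t$. It then either abstains, sees $f_t$ and pays $0$, or plays $w_t\in W$, pays $f_t(w_t)$ and sees nothing. Let $A$ count its abstentions, and let $A_c$ count those on context $c$. Write
$$F_c(w)=\mathbb E_{f\sim\mathcal D_c}f(w),\quad u_c\in\operatorname*{argmin}_WF_c,\quad \ell_c=F_c(u_c),\quad\tau_c=\pi_cT,\quad\rho=K^{d/(d+1)}.$$
An instance is *realizable* if all $\ell_c=0$. Throughout, $C$ denotes positive constants that depend only on $d$ and $H$.

**Excess and credit.** The regret $R$ is the learner's total loss minus $\sum_tf_t(u_{c_t})$. Define
$$\mathrm{exc}=\sum_{t\text{ played}}\big(F_{c_t}(w_t)-\ell_{c_t}\big),\qquad\mathrm{cr}=\sum_{t\text{ abstained}}f_t(u_{c_t}).$$
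Each decision is made before $f_t$ is seen, so
$$\mathbb E[R]=\mathbb E[\mathrm{exc}]-\mathbb E[\mathrm{cr}],\qquad\mathbb E[\mathrm{cr}]=\sum_c\ell_c\,\mathbb E[A_c].\tag{1}$$
A learner, which may be told $T$ and $\pi$, is *safe* if $\mathbb E[R]\le0$ on every instance.

**Informed learners.** Call $(\pi,\ell)$ the *profile* of an instance. An informed learner only needs $\mathbb E[R]\le0$ on instances with one given profile. Let $A^*=A^*(\pi,\ell)$ be the infimum, over such learners, of their worst-case $\mathbb E[A]$ on these instances. The price of not knowing $\ell$ is
$$\mathcal P(K,T)=\inf_{\text{safe learners}}\ \sup_{\text{instances with }\max_c\ell_c\le1/4}\ \frac{\mathbb E[A]}{A^*(\pi,\ell)}.$$
We cap $\ell_c$ because an extreme value could give away $u_c$ itself.

We also compare with the benchmark in Equation (3) of Chowdhury et al. For diameter $2$ and one epoch of length $T$, with competitor losses replaced by their means, it is
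$$A^{\rm bench}=\min_{p\in(0,1]^K}\sum_c\tau_cp_c\quad\text{s.t.}\quad\sum_c\Big(\frac{16H}{p_c}+8\sqrt{\frac{H\tau_c\ell_c}{p_c}}-p_c\tau_c\ell_c\Big)\le0.\tag{2}$$

## 3. Lower Bound

Let $k=K-1$. Take $k$ *rare* contexts, each of probability $1/(k\sqrt T)$, and one *common* context with the remaining probability. Call this distribution $\pi^\circ$.

**Theorem 1.** *Let $K>2^{d+4}$, $\sqrt T\ge2^{d+13}d^2HK$ and $1\le r\le K$. Suppose that on every realizable instance with context probabilities $\pi^\circ$, a learner's total loss exceeds $r$ with probability at most $1/8$. Then there is an instance with context probabilities $\pi^\circ$, squared losses and all $\ell_c\le1/4$ on which*
$$\mathbb E[A]\ge2^{-17}\,\frac{K^{d/(d+1)}\sqrt T}{r},\qquad\text{while}\qquad\max\{A^*,A^{\rm bench}\}\le2^{d+9}d^2H\sqrt T.$$

Every safe learner satisfies the hypothesis with $r=1$. By Markov's inequality, any learner with expected regret at most $r/8$ satisfies it too. The bound therefore survives a constant regret allowance or a constant failure probability.

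**Remark 2.** *Here $\min_c\tau_c\ge\sqrt T/K$, which tends to infinity with $T$, yet the ratio to the benchmark stays $\Omega(\rho)$. So no safe learner has a total relative excess bounded by a quantity that vanishes as $\min_c\tau_c\to\infty$. This is compatible with guarantees for late epochs, since the extra abstentions occur early and the instance depends on $T$.*

*Proof.* Let $v_0,\dots,v_d$ be unit vectors with $\langle v_i,v_j\rangle=-1/d$ for $i\ne j$, so that $\sum_iv_i=0$. Define
$$g_i(w)=\tfrac14\big(\langle v_i,w\rangle-1/d\big)^2,\qquad h_\pm(w)=\tfrac14(w_1\mp1)^2.$$
For $S\subseteq\{0,\dots,d\}$, the distribution $\mathcal D_S$ draws a uniform index $i\in\{0,\dots,d\}$. It returns $g_i$ if $i\in S$ and the zero loss otherwise. If $S$ misses some $j$, its optimal risk is $0$, attained at $-v_j$. If $S$ is the full set, its optimal risk is $1/(4d^2)$, attained at $0$.

Let $\mu_1$ be uniform on the sets $S$ with $|S|\equiv d+1\pmod2$, and let $\mu_0$ be uniform on the others. Only $\mu_1$ can produce the full set, and it does so with probability $2^{-d}$. For every proper subset $I$ of the indices, $S\cap I$ is a uniform subset of $I$ under both laws.

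**Two random instances.** Put $t_0=\lfloor k^{d/(d+1)}\sqrt T/8\rfloor$, so that $\rho\sqrt T/32\le t_0\le T$. Put $q=256r/t_0\le1$.

- In world 1, each rare context has distribution $\mathcal D_{S_c}$ with independent $S_c\sim\mu_1$. The common context always has the zero loss.
- In world 0, the sets are drawn from $\mu_0$, and a uniform sign $\sigma$ is drawn once. Each common round is *marked* independently with probability $q$. Its loss is $h_\sigma$ if marked and zero otherwise.

World 0 is always realizable.

Run the learner in both worlds with the same contexts, indices and internal randomness. Given these, couple the two versions of $S_c$ to agree on the indices drawn by $c$ in the first $t_0$ rounds. This is possible whenever $c$ occurs at most $d$ times in those rounds. The probability that some rare context occurs more often is at most
$$k\Big(\frac{t_0}{k\sqrt T}\Big)^{d+1}\le8^{-(d+1)}\le\frac1{64}.$$
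By Markov's inequality, more than half of the first $t_0$ rounds are rare with probability at most $2/\sqrt T\le1/64$.

**The learner must wait.** Let $E$ be the event that, in world 1, the learner abstains at most $1/(4q)$ times in the first $t_0$ rounds. Let $E'$ be $E$ with the two exceptional events above removed. Condition on everything except $\sigma$ and the marks, and suppose $E'$ holds.

With probability at least $3/4$, none of the world-1 abstention rounds up to $t_0$ is marked. The two runs then make identical decisions up to round $t_0$.

The world-1 run plays in at least $t_0/2-1/(4q)\ge t_0/4$ of the common rounds up to $t_0$. Since $h_++h_-\ge1/2$, with probability at least $1/2$ over $\sigma$ the sum of $h_\sigma(w_t)$ over these rounds is at least $t_0/16$. The part of this sum over marked rounds then has mean at least $16r$ and variance at most its mean. By Chebyshev's inequality it exceeds $r$ with probability at least $3/4$. These marks are independent of those on abstention rounds. Hence
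$$\tfrac18\ge\mathbb P(\text{loss in world 0 exceeds }r)\ge\tfrac34\cdot\tfrac12\cdot\tfrac34\,\mathbb P(E').$$
It follows that $\mathbb P(E)\le4/9+1/32<1/2$.

By Chebyshev's inequality and $k\ge2^{d+4}$, with probability at least $3/4$ at least $2^{-d-1}k$ of the world-1 sets are full. So some fixed choice of sets has this many full sets and satisfies $\mathbb P(A>1/(4q))\ge1/4$. On that instance, $\mathbb E[A]\ge t_0/(4096r)\ge2^{-17}\rho\sqrt T/r$.

**The informed learner need not wait.** On this instance,
$$L:=\sum_c\tau_c\ell_c\ge\frac{\sqrt T}{2^{d+3}d^2}\ge1024HK.$$
In (2), set $p_c=1$ on the rare contexts. Together they contribute at most $16Hk+8\sqrt{HkL}-L\le-L/2$. The rate $32H/L$ on the common context contributes $L/2$. Thus $A^{\rm bench}\le\sqrt T+32HT/L$.

To bound $A^*$, abstain on all rare rounds and on the first $n=\lceil2HT/L\rceil$ common rounds. Run projected gradient descent from $0$ with step $1/(2H)$ on those $n$ common losses, and play the average of its $n$ iterates on later common rounds. On any instance with this profile, the common losses vanish almost surely at their competitor $u$. Therefore
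$$\|w_{i+1}-u\|^2\le\|w_i-u\|^2-f_i(w_i)/(2H),$$
and $\sum_if_i(w_i)\le2H$. The average iterate has expected risk at most $2H/n$. By (1), $\mathbb E[R]\le2HT/n-L\le0$, so $A^*\le\sqrt T+n$. Both bounds are at most $2^{d+9}d^2H\sqrt T$. ∎

## 4. Algorithm and Result

For losses from one context, call $V=\min_{w\in W}\sum_if_i(w)$ their *certified credit*. It is observable, it can only grow as losses are added, and it is at most $\sum_if_i(u_c)$. Our algorithm spends only certified credit. It proceeds in runs with doubling abstention budgets, and each run discards all earlier data. Let
$$\Lambda=4\ln\big(2T^6(3T\sqrt{2H})^d\big),$$
so that $24\ln T\le\Lambda\le C\log T$.

Within a run, $a_c$ counts the arrivals of context $c$, including the current one, and $n_c$ counts the abstentions on it so far. The revealed losses of $c$ have certified credit $V_c$, attained at $\hat w_c$. Put $X=\sum_cV_c$. For $n_c\ge1$, put
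$$U_c=2V_c+3\Lambda,\qquad e_c=\frac{4\sqrt{\Lambda U_c}}{n_c},\qquad j_c=\min\{j\in\mathbb Z_{\ge0}:U_c\ge2^{-j}n_c\}.$$
The *level* $j_c$ is an optimistic estimate of $\log_2(1/\ell_c)$. It takes at most $\Lambda$ values.

> **Algorithm 1** Abstaining against certified credit
>
> **Opening phase:** abstain until the certified credits of the contexts sum to at least $1$.
>
> **for** $Q=1,2,4,\dots$ **do**
>
> Reset all statistics, and set the counters $z_j=0$ for all levels $j$. Until this run has made $Q$ abstentions, observe the context $c$ and apply the first rule that fits:
>
> - **(Learn)** If $n_c=0$ or $a_ce_c>n_cX/(\Lambda Q)$, abstain.
> - **(Earn)** If $z_{j_c}<\lfloor Q/(2\Lambda)\rfloor$, increase $z_{j_c}$ by one and abstain.
> - **(Play)** Play $\hat w_c$.
>
> **end for**

**Competitive ratio.** The analysis uses three lemmas, proved in the Appendix. The first gives confidence bounds.

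**Lemma 3.** *Fix $c$ and an i.i.d. list of $T$ losses from $\mathcal D_c$. With probability at least $1-T^{-5}$, for every $1\le n_c\le T$, the statistics of the first $n_c$ losses satisfy*
$$n_c\ell_c\le U_c\le3n_c\ell_c+6\Lambda,\qquad F_c(\hat w_c)-\ell_c\le e_c.\tag{3}$$

The second shows that credit can always be certified at the rate seen in Theorem 1. Let $\psi(x)=\min\{x,\,x^{d+1}/K^d\}$.

**Lemma 4.** *There is $\gamma\in(0,1/6]$, depending only on $d$, with the following property. Let $\mathcal B$ be a set of contexts, and let $x=t\sum_{c\in\mathcal B}\pi_c\ell_c$. If all losses in $t$ rounds are revealed, the certified credits of the contexts in $\mathcal B$ sum to at least $\gamma\psi(x)$ with probability at least $1-2e^{-\gamma\psi(x)}$.*

The third is a lower bound on informed learners, valid for every profile under consideration. For $\lambda>0$, define
$$m_c=\max\big\{(\tau_c/\lambda)^{1/2},\ (\tau_c^2\ell_c/\lambda^2)^{1/3}\big\}.$$

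**Lemma 5.** *Let all $\ell_c\le1/4$, and suppose $A^*<N<T/512$. Put*
$$M=\max\Big\{\sum_cy_c\ell_c:\ 0\le y_c\le\tau_c,\ \sum_cy_c\le N\Big\}.$$
*Then $M>0$, and for $\lambda=M/N\le1/4$ we have $\sum_c\min\{\tau_c,m_c\}\le512N$.*

**Theorem 6.** *Algorithm 1, which uses only $T$, $d$ and $H$, is safe. On every instance with all $\ell_c\le1/4$, it satisfies*
$$\mathbb E[A]\le C\big(K^{d/(d+1)}+\log T\big)\log^2T\cdot A^*(\pi,\ell).$$

The ratio $\mathcal P$ is always at least $1$, which covers $K\le2^{d+4}$. Together with Theorem 1, this gives the following.

**Corollary 7.** *For all $K\ge2$ and $T\ge CK^2$,*
$$C^{-1}K^{d/(d+1)}\le\mathcal P(K,T)\le C\,K^{d/(d+1)}\log^3T.$$

*Proof of Theorem 6.* Give each run its own sequence of $T$ contexts and its own i.i.d. list of losses for each context. The $i$-th abstention on $c$ reveals the $i$-th entry of the list for $c$. This does not change the law of the learner's observations or actions. Time is counted from the start of the run.

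Call a run *accurate* if (3) holds throughout the list of every context in its sequence. At most $T$ contexts occur there, so a run is accurate with probability at least $1-T^{-4}$.

**Safety.** In an accurate run, playing on the $a$-th arrival of $c$ has excess at most $e_c\le n_cX/(\Lambda Qa)$. Both $n_c$ and $X$ are nondecreasing. Moreover, $\sum_cn_c\le Q$ and $\sum_{a\le T}1/a\le\Lambda$. So the total excess of the run is at most the final value of $X$, which is at most the credit earned in the run.

Condition on the opening phase. If it never ends, there is no excess. If it ends, it has earned credit at least $1$. There are at most $T$ runs, so all are accurate except with probability $T^{-3}$, and always $\mathrm{exc}\le T$. The conditional expectation of $\mathrm{exc}-\mathrm{cr}$ is thus at most $T^{-2}-1<0$. Safety follows from (1).

**Setup for the abstention bound.** Fix $N>A^*$. We may assume $N<T/512$, since $A\le T$. Take $M$, $\lambda$ and $m_c$ from Lemma 5. We record three facts.

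1. The map $y\mapsto\min\{y,\sqrt{y/\lambda}\}$ is subadditive, so $\min\{T,\sqrt{T/\lambda}\}\le512N<T$. Hence $N\ge1/512$ and $T/M\le CN$.
2. Let $\mathcal B=\{c:\ell_c\ge\lambda/2\}$. The other contexts contribute at most $\lambda N/2=M/2$ to the maximum defining $M$. Hence $\sum_{c\in\mathcal B}\tau_c\ell_c\ge M/2$.
3. Call $c$ *large* if $\tau_c>m_c$, and *small* otherwise. Then $\sum_{\rm small}\tau_c+\sum_{\rm large}m_c\le512N$. A large context has $\tau_c>1/\lambda$, and so $m_c\ge1/\lambda\ge1$. In particular there are at most $T$ large contexts.

Put $x_t=tM/T$, $\gamma'=4^{-(d+1)}\gamma$ and $t_1=\Lambda\rho T/(\gamma'M)$. Then $2\le t_1\le C\Lambda\rho N$, and we may assume $t_1<T$. For $t>t_1$ we have $x_t\ge\Lambda\rho/\gamma'$, and so $\gamma'\psi(x_t)\ge\Lambda$.

Let $Y_t$ be the total certified credit that the contexts in $\mathcal B$ would have if the learner had abstained on all their arrivals before round $t$. Apply Lemma 4 to these $t-1$ rounds, where $x\ge x_t/4$ by Fact 2. For each $t_1<t\le T$, with probability at least $1-2e^{-\Lambda}$,
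$$Y_t\ge\gamma'\psi(x_t)\ge\Lambda.\tag{4}$$
In particular, the opening phase lasts at most $t_1$ rounds, except with probability $1/T$.

Call a run *good* if it is accurate and the following hold:

- Inequality (4) holds for all $t_1<t\le T$.
- Small contexts arrive at most $2\sum_{\rm small}\tau_c+\Lambda\le C\Lambda N$ times in total.
- Each large $c$ has $a_c\le2\pi_ct+\Lambda$ at every time $t$.

By Bernstein's inequality, each arrival bound fails with probability at most $e^{-3\Lambda/8}\le T^{-9}$. A union bound shows that a run is good with probability at least $1-1/T$.

We claim that a good run with $b:=Q/N\ge C_1\Lambda^2(\rho+\Lambda)$ never exhausts its budget, provided $C_1=C_1(d,H)$ is large enough. The constants $C$ below do not depend on $C_1$.

**Step 1: credit.** We show that at the start of every round $t>t_1$,
$$X\ge\gamma'\psi(x_t)\ge\Lambda.\tag{5}$$
If the run has abstained on all earlier arrivals from $\mathcal B$, this follows from (4).

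Otherwise it has played on some $c\in\mathcal B$, whose level $j$ had then used its whole quota. At that time $U_c/n_c\ge\ell_c\ge\lambda/2$, so $2^{-j}\ge\lambda/4$. Each abstention charged to level $j$ was made on a context $c'$ with $1\le n_{c'}\le4U_{c'}/\lambda$. Since $U_{c'}$ is nondecreasing, a large context $c'$ accounts for at most
$$4U_{c'}/\lambda\le8V_{c'}/\lambda+12\Lambda m_{c'}$$
of them. Small contexts account for at most $C\Lambda N$ in total. Therefore
$$\lfloor Q/(2\Lambda)\rfloor\le8X/\lambda+C\Lambda N.$$
For large $C_1$ this gives $X\ge\lambda N=M\ge x_t$, which implies (5).

**Step 2: learning.** Suppose (Learn) applies in a round $t>t_1$ to a large context $c$ with $n=n_c\ge1$. We show that
$$n\le C\Lambda\big(\sqrt{b\rho}+b^{2/3}\big)m_c.\tag{6}$$
If $\pi_ct\le\Lambda$, then $n\le a_c\le3\Lambda$, and (6) holds. Otherwise $a_c\le3\pi_ct=3\tau_cx_t/(\lambda N)$, and the rule gives
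$$n^2\le12\,\Lambda^{3/2}\,b\,\frac{\tau_c}{\lambda}\cdot\frac{x_t\sqrt{U_c}}{X}.\tag{7}$$

First let $x_t\le K$. By (5), $U_c\le2X+3\Lambda\le5X$ and $X\ge\gamma'x_t^{d+1}/K^d$. Since $x_t\ge\rho$ and $K^d=\rho^{d+1}$,
$$\frac{x_t\sqrt{U_c}}X\le\frac{\sqrt5\,x_t}{\sqrt X}\le C\,\frac{K^{d/2}}{x_t^{(d-1)/2}}\le C\rho.$$
So $n^2\le C\Lambda^{3/2}b\rho\,m_c^2$.

Now let $x_t>K$. Then $x_t/X\le C$ by (5), and $U_c\le3n\ell_c+6\Lambda$ by (3). If $n\ell_c\le\Lambda$, then (7) gives $n^2\le C\Lambda^2b\,m_c^2$. If $n\ell_c>\Lambda$, it gives
$$n^{3/2}\le C\Lambda^{3/2}b\,\tau_c\sqrt{\ell_c}/\lambda\le C\Lambda^{3/2}b\,m_c^{3/2}.$$
This proves (6) in all cases.

**Step 3: total.** Count separately the first $t_1$ rounds, the small contexts, and the large contexts after round $t_1$. By (6) and Fact 3, the number of (Learn) abstentions is at most
$$C\Lambda\big(\rho+\sqrt{b\rho}+b^{2/3}\big)N.$$
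For large $C_1$ this is less than $bN/2=Q/2$. There are at most $Q/2$ (Earn) abstentions, so the claim holds.

Let $Q$ be the first budget with $Q\ge C_1\Lambda^2(\rho+\Lambda)N$. Except with probability $2/T$, the algorithm abstains at most $t_1+2Q$ times in total. Hence $\mathbb E[A]\le C\Lambda^2(\rho+\Lambda)N$. Let $N\downarrow A^*$. ∎

**Conclusion.** Not knowing the competitor's losses costs a factor $K^{d/(d+1)}$ in abstentions, up to logarithms. We have not determined (a) whether the logarithmic factors in Corollary 7 are necessary, or (b) the correct dependence of the constants on $d$ and $H$.

## References

M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, and J. Ullman. Metalearning with very few samples per task. In *Conference on Learning Theory*, 2024. arXiv:2312.13978.

N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 51(6), 2005.

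S. R. Chowdhury, A. Gangrade, A. Cutkosky, and V. Saligrama. Online contextual learning with limited feedback.

A. Gangrade, A. Kag, A. Cutkosky, and V. Saligrama. Online selective classification with limited feedback. *Advances in Neural Information Processing Systems*, 34, 2021.

B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25, 2001.

S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 39(3), 2009.

M. Russo, A. Celli, R. Colini Baldeschi, F. Fusco, D. Haimovich, D. Karamshuk, S. Leonardi, and N. Tax. Online learning with sublinear best-action queries. arXiv:2407.16355, 2024.

Y. Wu, R. Shariff, T. Lattimore, and C. Szepesvári. Conservative bandits. In *International Conference on Machine Learning*, 2016.

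## Appendix

### Proof of Lemma 3

Drop the index $c$, and let $S_n$ be the sum of the first $n$ losses. The ball $W$ has a net of radius $1/(T\sqrt{2H})$ and size at most $(3T\sqrt{2H})^d$. The variance of $f(w)$ is at most $F(w)$. By Bernstein's inequality and a union bound, with probability at least $1-T^{-5}$,
$$|S_n(w)-nF(w)|\le\sqrt{\Lambda nF(w)/2}+\Lambda/4$$
for all net points $w$ and all $n\le T$. Moving to the nearest net point changes $S_n$ and $nF$ by at most $1$ each. Since $\Lambda\ge8$, it follows that
$$|S_n(w)-nF(w)|\le\sqrt{\Lambda nF(w)}+\Lambda\qquad\text{for all }w\in W.$$
By the AM–GM inequality, $nF\le2S_n+3\Lambda$ and $2S_n\le3nF+3\Lambda$. The first inequality at $\hat w$ gives $n\ell\le nF(\hat w)\le U$. The second at $u$ gives $U\le3n\ell+6\Lambda$. Finally, $S_n(\hat w)\le S_n(u)$, so
$$n\big(F(\hat w)-\ell\big)\le2\sqrt{\Lambda U}+2\Lambda\le4\sqrt{\Lambda U}.\qquad∎$$

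### Proof of Lemma 4

We use Helly's theorem: if finitely many convex subsets of $\mathbb R^d$ have empty intersection, then some $d+1$ or fewer of them do.

**One context.** Let $V$ be the certified credit of a Poisson($s$) number of i.i.d. losses with optimal risk $\ell$. We show that
$$\mathbb E\min\{1,V\}\ge\alpha\min\{1,s\ell\}^{d+1},\qquad\alpha=\tfrac14(6d+6)^{-(d+1)}.\tag{8}$$
Assume $\ell>0$. Give each loss an independent uniform threshold $\theta_i\in[0,1]$, and let $G_i=\{w\in W:f_i(w)\le\theta_i\}$. These sets are i.i.d., compact and convex. For every $w\in W$ we have $\mathbb P(w\notin G_i)=F(w)\ge\ell$.

Given the losses, their empirical minimizer $\hat w$ lies outside some $G_i$ with probability at most $\sum_if_i(\hat w)=V$. Hence
$$\mathbb E\min\{1,V\}\ge\mathbb P\Big(\bigcap_iG_i=\emptyset\Big).$$

The next step is the sampling argument of Gärtner and Welzl (2001). Among $n+1$ sets, call $i$ *pivotal* if the other $n$ sets intersect and the minimum-norm point of their intersection lies outside $G_i$. At most $d+1$ indices are pivotal, as two cases show.

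- If the $n+1$ sets have empty intersection, so does a subfamily of size at most $d+1$. Every pivotal index belongs to it.
- Otherwise, let $v$ be the minimum-norm point of their intersection. If $v=0$, no index is pivotal. If $v\ne0$, apply Helly's theorem to the sets together with the open ball of radius $\|v\|$ about $0$. Some $d$ or fewer of the sets have an intersection that avoids this ball. Removing any other set leaves $v$ as the minimum-norm point, so that set is not pivotal.

By symmetry and independence,
$$\ell\cdot\mathbb P(G_1\cap\dots\cap G_n\ne\emptyset)\le\mathbb P(n+1\text{ is pivotal})\le\frac{d+1}{n+1}.$$
Take $n=\lceil2(d+1)/\ell\rceil$, so that $4\le n\le3(d+1)/\ell$. Then $n$ sets have empty intersection with probability at least $1/2$. By Chebyshev's inequality, a Poisson($2n$) variable is at least $n$ with probability at least $1/2$. So a Poisson($2n$) number of sets has empty intersection with probability at least $1/4$. This proves (8) for $s\ge2n$.

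For $s<2n$ we subsample, following Aliakbarpour et al. (2024). Keep each set independently with probability $s/(2n)$, which leaves a Poisson($s$) sample. A subfamily of at most $d+1$ sets with empty intersection survives with probability at least $(s/(2n))^{d+1}$. This proves (8).

**Many contexts.** Let $\nu$ be an independent Poisson($t/2$) variable. We have $\mathbb P(\nu>t)\le e^{-t/6}$, so by monotonicity we may work with the first $\nu$ rounds at this cost in probability. In these rounds the contexts receive independent Poisson samples.

Put $y_c=t\pi_c\ell_c/2$. Split the sample of each $c\in\mathcal B$ uniformly at random into $\max\{1,\lfloor y_c\rfloor\}$ groups, which are again independent Poisson samples. The certified credit of a context is at least the sum of those of its groups.

Let $Z$ be the sum of $\min\{1,V\}$ over all groups. It is a sum of independent $[0,1]$-valued variables, and (8) gives
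$$\mathbb E Z\ge\frac\alpha2\sum_{c\in\mathcal B}\min\{y_c,y_c^{d+1}\}\ge\frac\alpha2\,4^{-(d+1)}\psi(x).$$
For the second inequality, note that the $y_c$ sum to $x/2$. Either those that are at least $1$ sum to at least $x/4$, or the others do. In the latter case, by convexity, their $(d+1)$-th powers sum to at least $(x/4)^{d+1}/K^d$.

Set $\gamma=\alpha4^{-(d+1)}/16$. Chernoff's bound $\mathbb P(Z<\mathbb EZ/2)\le e^{-\mathbb EZ/8}$ gives $\mathbb P(Z<\gamma\psi(x))\le e^{-\gamma\psi(x)}$. Since $t\ge x\ge\psi(x)$, also $e^{-t/6}\le e^{-\gamma\psi(x)}$. ∎

### Proof of Lemma 5

For now let $\lambda\in(0,1]$ be arbitrary. Define the convex $1$-smooth function
$$\varphi(z)=\begin{cases}0,&z\le-1,\\(z+1)^2/2,&-1\le z\le-1/2,\\3/8+z/2,&z\ge-1/2.\end{cases}$$

**Two distributions per context.** Fix $c$. Put $n=\lceil m_c\rceil$ and $\varepsilon=\frac18\max\{1/n,\sqrt{\ell_c/n}\}$. For a sign $\sigma$, let $\mathcal D_{c,\sigma}$ return $\varphi(\sigma w_1)$ with probability $\beta+\varepsilon$, $\varphi(-\sigma w_1)$ with probability $\beta$, and the zero loss otherwise.

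Its risk is minimized at $\sigma w_1=-1+\beta/(2\beta+2\varepsilon)$, with value
$$\frac{7\beta}8-\frac{\beta^2}{8(\beta+\varepsilon)}\in\Big[\frac{3\beta}4,\frac{7\beta}8\Big].$$
By continuity, some $\beta\in[\ell_c,4\ell_c/3]$ makes this value exactly $\ell_c$. With this choice $2\beta+\varepsilon<1$, so the distribution is well defined.

We have $\varphi(z)+\varphi(-z)\ge3/4$. Evaluating the risk at $\sigma w_1=-1/2$ gives $\ell_c\le(\beta+\varepsilon)/8+5\beta/8$. Hence at every $w$, the excess risks under the two signs sum to at least $\varepsilon/2$.

The Hellinger affinity of the two distributions is
$$1-\big(\sqrt{\beta+\varepsilon}-\sqrt\beta\big)^2\ge1-\frac{\varepsilon^2}{2\beta+\varepsilon}\ge1-\frac1{8n}.$$
Their $n$-fold products therefore have affinity at least $7/8$, and total variation distance at most $\sqrt{1-(7/8)^2}<1/2$.

**Cost of one context.** Fix a learner and the signs of the other contexts. Let the *cost* of $c$ be $A_c$ plus $1/\lambda$ times the excess incurred on $c$. Run the learner under both signs for $c$, with the same contexts, the same other losses and the same internal randomness. Independently of these, couple the first $n$ losses to be revealed on $c$ so that they coincide with probability at least $1/2$.

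When they coincide, either both runs abstain more than $n$ times on $c$, or the runs are identical. In the second case, each arrival of $c$ adds at least $v=\min\{2,\varepsilon/(2\lambda)\}$ to the sum of the two costs. So this sum is at least $\min\{2n,vB\}$, where $B\sim\mathrm{Bin}(T,\pi_c)$ counts the arrivals of $c$. Since $v\le2n$,
$$\mathbb E\min\{2n,vB\}\ge2n\Big(1-\mathbb E\big(1-\tfrac v{2n}\big)^B\Big)\ge2n\big(1-e^{-v\tau_c/(2n)}\big)\ge\tfrac12\min\{2n,v\tau_c\}.$$

If $m_c<1$, then $n=1$ and $\tau_c\varepsilon/(2\lambda)\ge\tau_c/16$. If $m_c\ge1$, then $n\le2m_c$, and the definition of $m_c$ gives $\tau_c\varepsilon/(2\lambda)\ge m_c/32$. In both cases, $\min\{2n,v\tau_c\}\ge\min\{\tau_c,m_c\}/32$. The expected cost of $c$, averaged over its two signs, is thus at least $\min\{\tau_c,m_c\}/256$.

**Summing.** Every choice of signs gives an instance with profile $(\pi,\ell)$. Since $N>A^*$, some learner has $\mathbb E[A]\le N$ and $\mathbb E[R]\le0$ on all of them. By (1) and $\mathbb E[A_c]\le\tau_c$, it also has $\mathbb E[\mathrm{exc}]\le M$. Averaging over independent uniform signs gives
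$$\sum_c\min\{\tau_c,m_c\}\le256\,(N+M/\lambda).$$
If $M=0$, letting $\lambda\to0$ gives $T\le256N$, contrary to assumption. So $M>0$. Taking $\lambda=M/N\le\max_c\ell_c\le1/4$ completes the proof. ∎
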